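# Where to Simulate: The Minimax Budget of Generative Metamodeling with Linear Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative metamodel is a fast sampler that is trained offline on a slow stochastic simulator and then used at whichever covariates arrive. We determine, up to logarithmic factors, how many simulation runs this training requires in the linear quantile model. We assume that runs are independent, that the conditional quantiles of the scalar output are linear in $p$ bounded features, and that upper bounds on the output's density and central range are known. Let $\kappa$ be the product of these two bounds. We construct a sequential design that, with high probability, attains Kolmogorov–Smirnov error $\epsilon$ at all covariates simultaneously, with no quantile crossing. It uses $p^2\log^3\kappa/\epsilon^2$ runs, up to a factor polylogarithmic in this quantity. For $p\ge13$, $\kappa\ge4$ and $\epsilon\le1/5$, we prove a matching lower bound on a quadratic basis, so all three exponents are sharp in the worst case. On the same basis, every design fixed in advance needs at least of order $p^2\kappa^2/\epsilon^2$ runs, whichever generative model is fitted.

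## 1. Introduction

Many decisions must be made sooner than a detailed simulator can deliver its answers. One remedy is to simulate beforehand and consult a metamodel once the covariates are known (Hong and Jiang 2019). Hong, Hou, Zhang, and Zhang (2023) proposed that this metamodel should reproduce the whole output distribution, so that the performance measure can also be chosen at decision time. Their method, quantile-regression-based generative metamodeling (QRGMM), fits linear quantile regressions on a grid of levels and samples from the interpolated quantile function.

Hong et al. prove that QRGMM converges in distribution at each fixed covariate value, and that its central quantiles converge at rate $n^{-1/2}$. They take the data as given, and their Remark 1 leaves experimental design open. A simulation analyst, however, chooses the inputs and pays for every run. The analyst also does not know where the metamodel will be used. This leads to the question of this paper: *how many runs make a generative metamodel accurate at every covariate value, and where should they be made?*

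For a linear mean with constant variance, the theory of Kiefer and Wolfowitz (1960) provides a design that can be computed before any run is made. Distributions raise two new difficulties.

First, an error in a quantile matters in proportion to the density there. Runs are therefore needed where the output is most concentrated, and those places are unknown.

Second, those places may change with the quantile level. Accuracy $\epsilon$ involves about $1/\epsilon$ levels, each of which may call for a different design. Serving them one at a time costs of order $\epsilon^{-3}$ runs.

We answer the question for independent runs of a simulator whose conditional quantiles are linear in $p$ bounded features. Our only distributional condition is a known bound $\kappa$ on the product of the largest density and the largest central range. In terms of the distribution, this asks less than the density conditions of Hong et al. Up to logarithmic factors, the worst-case budget for Kolmogorov–Smirnov (KS) error $\epsilon$ at all covariates is

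$$
\frac{p^2\log^3\kappa}{\epsilon^2}. \tag{1}
$$

Our first contribution is a sequential design that attains (1) on every bounded feature set (Theorem 1). It keeps the online stage of QRGMM, its quantile planes do not cross anywhere on the feature set, and it tolerates a small amount of misspecification. The main step is a calibration scheme (Proposition 1), which learns the distributions at a long list of design points to accuracy $\eta$. The scheme pays the $\eta^{-2}$ cost once for the whole list, and each listed point adds a cost proportional to $\eta^{-1}$ only.

Our second contribution shows that sequential design is indispensable (Theorem 2). For a quadratic basis in at least six covariates, every fixed design needs at least of order $p^2\kappa^2/\epsilon^2$ runs. This covers random, space-filling and classical optimal designs, combined with any learning method. Sequential design thus improves the dependence on $\kappa$ from polynomial to polylogarithmic.

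Our third contribution is a lower bound for sequential designs on the same basis (Theorem 3). When $\kappa$ exceeds a fixed power of $p/\epsilon$, every procedure needs a constant multiple of (1), even if accuracy is required at only one covariate value, revealed after training. The number of batches used by our design is also optimal up to logarithmic factors. Corollary 1 combines the bounds for all $p\ge13$, $\kappa\ge4$ and $\epsilon\le1/5$.

Earlier rates for quantile processes and conditional generators concern a given design. Belloni et al. (2019) obtain rates uniform in the covariates and the level, with the density bounds held fixed. Liang and Zhang (2026) retain the rate of QRGMM with a coarser grid of central levels. Schmidt-Hieber and Zamolodtchikov (2024) and Chai et al. (2026) study nonparametric generators trained on sampled covariates.

On the design side, Dette and Trampisch (2012) and Kong and Wiens (2015) optimize asymptotic criteria for quantile regression. Chaudhuri et al. (2017) and Weltz et al. (2023) adapt to unknown heteroscedasticity when the target is a linear mean. The latter work is the closest to ours in spirit, and its budget contains a term quadratic in the ratio of the extreme variances. None of these works determines the budget for a whole family of conditional distributions.

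Several of our tools are borrowed. Our designs are volumetric spanners (Hazan and Karnin 2016, Bhaskara et al. 2023), and we control bias on them as in Lattimore et al. (2020). We use the classical expansion of L-statistics (Serfling 1980) and the telescoping idea of multilevel Monte Carlo (Giles 2008), applied here across quantile levels. Reweighting by a shrinking bound on the noise appears in Lumbreras and Tomamichel (2024). Our sequential lower bound tracks the Fisher information of a posterior, as in van Trees arguments (Gill and Levit 1995) and in Xia and Yuan (2026), who pair it with a logarithmic Sobolev inequality. We pair it with Hardy's inequality.

Section 2 formulates the problem, and Section 3 presents the design. Section 4 establishes its accuracy, Section 5 its optimality, and Section 6 concludes. All proofs are in the e-companion that follows the references.

## 2. Problem Formulation

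Let $\mathcal X\subset\mathbb R^p$ be a known bounded set of feature vectors. They may be the covariates themselves or basis functions of the covariates. A run at $\mathbf x\in\mathcal X$ returns an independent copy of a scalar $Y(\mathbf x)$, with distribution function $F(\cdot|\mathbf x)$ and quantile function

$$
Q(\tau|\mathbf x)=\inf\{y:F(y|\mathbf x)\ge\tau\}.
$$

Throughout, $0<\epsilon\le1/5$, $\kappa\ge4$, and $I=[\epsilon/6,\,1-\epsilon/6]$. The symbols $C$ and $c$ denote positive universal constants.

**Assumption 1.** For every $\tau\in I$ there is $\boldsymbol\beta(\tau)\in\mathbb R^p$ such that $Q(\tau|\mathbf x)=\boldsymbol\beta(\tau)^\intercal\mathbf x$ for all $\mathbf x\in\mathcal X$.

**Assumption 2.** For all $\mathbf x\in\mathcal X$ and all $\tau<\tau'$ in $I$,

$$
\tau'-\tau\le Q(\tau'|\mathbf x)-Q(\tau|\mathbf x)\le\kappa .
$$

Assumption 2 includes a choice of units. Suppose the density is at most $\bar f$ and the quantiles with levels in $I$ span a range of at most $R_0$. Measuring the output in units of $1/\bar f$ then gives Assumption 2 for any $\kappa\ge\bar fR_0$.

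In particular, under Assumptions 1 and 2 of Hong et al., $\kappa$ may be any bound on the ratio of their upper and lower density bounds on $I$. We need no lower density bound, common support, smoothness or moments. The analyst must know the unit and $\kappa$, but crude bounds suffice because only $\log\kappa$ enters the budget.

A *procedure with budget $n$* makes at most $n$ runs. It chooses each input from a random seed and the earlier outputs, and it returns distribution functions $\hat F(\cdot|\mathbf x)$, $\mathbf x\in\mathcal X$, of any form. It has *$R$ batches* if the runs form at most $R$ consecutive groups, each planned from the seed and the outputs of earlier groups. A *fixed design* has one batch. Write

$$
\mathrm{KS}(\mathbf x)=\sup_y|\hat F(y|\mathbf x)-F(y|\mathbf x)|.
$$

We consider two requirements, each imposed for every simulator that satisfies Assumptions 1 and 2.

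(i) The procedure is *uniformly valid* if, with probability at least $3/4$, $\mathrm{KS}(\mathbf x)\le\epsilon$ for all $\mathbf x\in\mathcal X$.

(ii) It is *pointwise valid* if $\mathbb P(\mathrm{KS}(\mathbf x)\le\epsilon)\ge3/4$ for each $\mathbf x\in\mathcal X$.

**Remark 1.** On the event in (i), the metamodel gives the expectation of every monotone utility with values in $[0,1]$ to within $\epsilon$, at every $\mathbf x$. If $\mathbf x$ includes decision variables, optimizing them on the metamodel therefore loses at most $2\epsilon$. Both the utility and the covariates may be chosen after training.

## 3. Sequential Design for Generative Metamodeling

### 3.1. Framework

The design uses the parameters

$$
m=\Big\lceil\frac2\epsilon\Big\rceil,\qquad h=\lceil\log_2m\rceil,\qquad \Lambda=2\log(40m\kappa),\qquad w_0=\frac1{4m\Lambda},\qquad \eta=\frac{w_0}{32\sqrt p}. \tag{2}
$$

Individual quantiles can be very irregular under Assumption 2, so we work with local averages. A *window* is a pair $(\tau,w)$. Its radius is $W=\Lambda w$, and its kernel is

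$$
\varphi(u)=\big(e^{-|u-\tau|/w}-e^{-\Lambda}\big)_+,\qquad \Phi(u)=\int_0^u\varphi(t)\,dt .
$$

The kernel vanishes outside $[\tau-W,\tau+W]$. The window is *admissible* if $w\ge w_0$ and $[\tau-2W,\tau+2W]\subset I$.

For a nondecreasing, right-continuous $G:\mathbb R\to[0,1]$, let $G^{-1}(u)=\inf\{y:G(y)\ge u\}$. Define its local *location* and *scale* by

$$
L(G)=\int_0^1\varphi(u)G^{-1}(u)\,du,\qquad S(G)=\int_{\mathbb R}\varphi(G(y))\,dy .
$$

Design points come from the following known fact. We include its short proof, which follows Bhaskara et al. (2023).

**Lemma 1 (Volumetric Spanner).** *For every nonempty bounded $\mathcal Z\subset\mathbb R^q$ there are points $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{2q}\in\mathcal Z$, with repetition allowed, and a linear map $\boldsymbol\alpha:\mathbb R^q\to\mathbb R^{2q}$ such that every $\boldsymbol\zeta\in\mathcal Z$ satisfies*

$$
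\boldsymbol\zeta=\sum_{k=1}^{2q}\alpha_k(\boldsymbol\zeta)\boldsymbol\zeta_k,\qquad \|\boldsymbol\alpha(\boldsymbol\zeta)\|_2\le1 .
$$

We call these points a *spanner* of $\mathcal Z$ and $\boldsymbol\alpha$ its *coefficient map*.

### 3.2. Calibration on a Finite List

Suppose we want the distributions at $N$ given inputs. A modest number of runs at one input reveals the shape of its distribution within a narrow window. It does not reveal, to the same accuracy, how much probability lies below that window. We call a smoothed version of this probability an *anchor*.

Anchors are approximately linear in known features, so they can be learned from a few inputs and transferred to the rest. The difference between two nearby anchors can also be observed with small variance. Algorithm 1 combines these facts to halve the error at each stage.

**Algorithm 1 (Calibration).** The input is a list $\mathbf x_1,\dots,\mathbf x_N$ and $\delta'\in(0,1)$. Set $\ell=\log(2^{12}N\eta^{-3}/\delta')$ and $G_i(y)=\mathbb I\{y\ge0\}$. For $r=1,\frac12,\frac14,\dots$, as long as $r>\eta$, perform the following stage with fresh runs.

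1. *Windows.* Set
$$
w=800h\sqrt p\,r,\quad W=\Lambda w,\quad J=\max\Big\{0,\Big\lfloor\frac1{4W}\Big\rfloor-1\Big\},\quad n_0=\Big\lceil\frac{2^{14}\ell W}{r^2}\Big\rceil,\quad t_j=4jW .
$$
For $1\le j\le J$, let $\varphi_j,L_j,S_j$ belong to the window $(t_j,w)$. Define
$$
\nu_{ij}(dy)=\frac{\varphi_j(G_i(y))\,dy}{S_j(G_i)},\qquad H_{ij}(y)=\nu_{ij}([y,\infty)),
$$
$$
\boldsymbol\zeta_{ij}=\frac{\mathbf x_i}{S_j(G_i)},\qquad b_{ij}=\int G_i\,d\nu_{ij}+\frac{L_j(G_i)}{S_j(G_i)} .
$$
Let $\nu_{i0}$ be the unit mass at $-\infty$, and let $H_{i0},\boldsymbol\zeta_{i0},b_{i0}$ be zero.

2. *Increments.* For each $1\le j\le J$, let $j'$ be $j$ minus the largest power of two dividing $j$. Take a spanner of $\{(\boldsymbol\zeta_{ij},\boldsymbol\zeta_{ij'}):i\le N\}\subset\mathbb R^{2p}$, with indices $i_1,\dots,i_{4p}$ and coefficient map $\boldsymbol\alpha$. For each $k$, make $h^2(j-j')n_0$ runs at $\mathbf x_{i_k}$, and let $\bar D_k$ be the average over these runs of
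$$
H_{i_kj}(Y)-H_{i_kj'}(Y)-b_{i_kj}+b_{i_kj'} .
$$
For every $i\le N$, set $\hat D_{ij}=\sum_k\alpha_k(\boldsymbol\zeta_{ij},\boldsymbol\zeta_{ij'})\bar D_k$.

3. *Anchors.* Set $\hat a_{i0}=0$ and $\hat a_{ij}=\hat a_{ij'}+b_{ij}-b_{ij'}+\hat D_{ij}$.

4. *Local shapes.* Make $n_0$ runs at each $\mathbf x_i$, with empirical distribution function $E_i$. Set
$$
\tilde G_i(y)=E_i(y)+\hat a_{ij}-\int E_i\,d\nu_{ij},\qquad\text{where } j=\min\Big\{J,\Big\lfloor\frac{G_i(y)}{4W}\Big\rfloor\Big\}.
$$
Replace $G_i(y)$ by $\sup_{y'\le y}\tilde G_i(y')$, clipped to $[0,1]$.

After the last stage, return $G_1,\dots,G_N$.

If a denominator vanishes or an integral diverges, the whole procedure stops with an arbitrary output. This does not happen on the success event analyzed below.

### 3.3. Offline and Online Stages

The full design keeps, for each level, an upper bound $s_j(\mathbf x)$ on the local scale. It places runs as though this bound were the true scale, and then tightens the bound. Each round halves the excess, so the runs reach the regions of small scale in $O(\Lambda)$ rounds.

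**Algorithm 2 (Sequential QRGMM).** For $1\le j\le m-1$, let $\tau_j=j/m$, and let $L_j,S_j,\Phi_j$ now belong to the window $(\tau_j,w_0)$. Set $T=\lceil2\Lambda\rceil$ and $s_j\equiv\kappa$, and fix $\delta\in(0,1)$.

*Offline stage.* For $t=0,\dots,T$:

1. For each $j$, choose $\mathbf x_{j1},\dots,\mathbf x_{j,2p}$ whose images form a spanner of $\{\mathbf x/s_j(\mathbf x):\mathbf x\in\mathcal X\}$. Let $\boldsymbol\alpha_j$ be the coefficient map.
2. Apply Algorithm 1 to the pooled list of all $\mathbf x_{jk}$, with $\delta'=\delta/(T+1)$. Denote its outputs by $G_{jk}$.
3. Form the linear functions
$$
\hat S_j(\mathbf x)=\sum_k\alpha_{jk}(\mathbf x)\frac{S_j(G_{jk})}{s_j(\mathbf x_{jk})},\qquad 
\hat L_j(\mathbf x)=\sum_k\alpha_{jk}(\mathbf x)\frac{L_j(G_{jk})}{s_j(\mathbf x_{jk})}.
$$
4. Replace $s_j$ by $\max\{\hat S_j+s_j/4,\ w_0/2\}$.

Using the last round, define $\tilde{\boldsymbol\beta}_j$ by $\tilde{\boldsymbol\beta}_j^\intercal\mathbf x=\hat L_j(\mathbf x)/\Phi_j(1)$.

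*Online stage (as in Hong et al.).* Given $\mathbf x$, let $\hat Q(\cdot|\mathbf x)$ interpolate the points $(\tau_j,\tilde{\boldsymbol\beta}_j^\intercal\mathbf x)$ linearly and be constant beyond the two end points. Output $\hat Q(U|\mathbf x)$ with $U\sim\mathsf{Unif}(0,1)$. We write $\hat F(\cdot|\mathbf x)$ for its distribution function given the training data.

## 4. Uniform Accuracy

We allow slight misspecification in this section. The family $F$ satisfies Assumptions 1 and 2, while the runs come from distribution functions $P(\cdot|\mathbf x)$ with

$$
\sup_{\mathbf x,y}|P(y|\mathbf x)-F(y|\mathbf x)|\le\Delta:=\frac{\eta}{64h\sqrt p}=\frac1{2^{13}hpm\Lambda}. \tag{3}
$$

The correctly specified case is $P=F$.

### 4.1. Preliminaries

The following lemma takes the place of a smoothness condition. It holds because the exponential kernel has a bounded logarithmic derivative, apart from a truncation that is negligible under Assumption 2.

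**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Fix an admissible window, and write $F=F(\cdot|\mathbf x)$ and $Q=Q(\cdot|\mathbf x)$.*

*(a) $L(F)$ and $S(F)$ are linear in $\mathbf x$, and $w/2\le S(F)\le\kappa$.*

*(b) Let $G:\mathbb R\to[0,1]$ be nondecreasing and right-continuous, with $\|G-F\|_\infty\le r\le w/8$. Then*

$$
|S(G)-S(F)|\le\frac{4r}{w}S(F),\qquad |L(G)-L(F)|\le2rS(F), \tag{4}
$$

$$
\Big|L(G)-L(F)-\int\varphi(G)(F-G)\,dy\Big|\le\frac{4r^2}{w}S(F). \tag{5}
$$

*(c) If a number $\hat L$ satisfies $|\hat L-L(F)|<wS(F)/2$, then $Q(\tau-W)<\hat L/\Phi(1)<Q(\tau+W)$.*

Inequality (5) makes the anchors linear up to an error quadratic in $r$. Part (c) shows that it suffices to estimate each location to within a small multiple of its own scale.

### 4.2. Calibration Scheme

**Proposition 1.** *Under Assumptions 1 and 2 and condition (3), Algorithm 1 returns functions satisfying*

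$$
\max_{i\le N}\|G_i-F(\cdot|\mathbf x_i)\|_\infty\le\eta
$$

*with probability at least $1-\delta'$. It has $\lceil\log_2(1/\eta)\rceil$ batches, and its number of runs is at most*

$$
C\ell\left(\frac{h^3p}{\eta^2}+\frac{h\Lambda\sqrt p\,N}{\eta}\right). \tag{6}
$$

Estimating each distribution from its own replications would cost of order $N/\eta^2$. Algorithm 2 has $N=2p(m-1)$, and for this value the second term of (6) is no larger than the first. Every level can thus have its own design at no extra cost in order of magnitude.

### 4.3. Establishing the Uniform Guarantee

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^p$ be bounded, and suppose Assumptions 1 and 2 and condition (3) hold. With probability at least $1-\delta$, Algorithm 2 has both of the following properties for all $\mathbf x\in\mathcal X$:*

*(1.a) $\sup_y|\hat F(y|\mathbf x)-P(y|\mathbf x)|\le\epsilon$.*

*(1.b) $\tilde{\boldsymbol\beta}_1^\intercal\mathbf x<\dots<\tilde{\boldsymbol\beta}_{m-1}^\intercal\mathbf x$.*

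*The algorithm has at most $C\log(\kappa/\epsilon)\log\big(p\,\epsilon^{-1}\log\kappa\big)$ batches, and its number of runs is at most*

$$
C\,\frac{p^2\log^3(\kappa/\epsilon)}{\epsilon^2}\,\log^3\!\Big(\frac1\epsilon\Big)\,\log\Big(\frac{p\log\kappa}{\epsilon\delta}\Big). \tag{7}
$$

The bound does not depend on the shape or conditioning of $\mathcal X$, and it includes the boundary of $\mathcal X$. This matters for polynomial bases. Once a basis contains the covariates and their squares, every feature vector is an extreme point of the convex hull of $\mathcal X$. None can then be written as an average of other design points.

## 5. Discussion on the Optimality of the Budget

Our lower bounds use the separable quadratic basis

$$
\mathcal X_d=\{(1,z_1,\dots,z_d,z_1^2,\dots,z_d^2):\mathbf z\in[-1,1]^d\},\qquad p=2d+1 .
$$

### 5.1. Fixed Designs

**Theorem 2.** *Let $d\ge6$, $\kappa\ge4$ and $\epsilon\le1/5$. Consider a uniformly valid procedure on $\mathcal X_d$ with budget $n$.*

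*(2.a) Always, $n\ge c\,p^2/\epsilon^2$.*

*(2.b) If its design is fixed, then $n\ge c\,p^2\kappa^2/\epsilon^2$.*

Part (2.a) is the usual bound for a linear location model with known noise. It shows that, in the worst case over $\mathcal X$ and for $\kappa$ polynomial in $p/\epsilon$, a generative metamodel costs only logarithmic factors more than a metamodel of the mean. Part (2.b) uses location-scale simulators whose scale is small near an unknown set of inputs.

### 5.2. Sequential Designs

In (7), one factor of $\log\kappa$ comes from the number of rounds and two come from the narrow kernel. The next theorem shows that all three are necessary.

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Let $d\ge3$, $\epsilon\le1/5$ and $\kappa\ge(p/\epsilon)^{C_0}$. Consider a pointwise valid procedure on $\mathcal X_d$ with budget $n$.*

*(3.a) Always, $n\ge c\,p^2\log^3\kappa/\epsilon^2$.*

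*(3.b) If it has $R$ batches, then $n\ge\kappa^{1/(14R)}/41$.*

The proof divides the levels into about $1/\epsilon$ blocks and hides a different point of small scale in each block. A run helps the search for essentially one of these points, and only when its output falls in the corresponding block. This gives the factor $\epsilon^{-2}$.

The noise is multiplicative, with logarithm of order $\log\kappa$. Hardy's inequality then shows that doubling the Fisher information about a hidden point takes of order $d^2\log^2\kappa$ useful outputs. The search needs of order $\log\kappa$ doublings.

By (3.b), a budget of $n$ requires at least $\log\kappa/(14\log(41n))$ batches in this range of $\kappa$. Algorithm 2 exceeds that number by a factor polylogarithmic in its own budget.

### 5.3. The Minimax Budget

Let $n^*(p,\kappa,\epsilon)$ be the smallest $n$ such that every bounded $\mathcal X\subset\mathbb R^p$ admits a uniformly valid procedure with budget $n$.

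**Corollary 1.** *Let $p\ge13$, $\kappa\ge4$ and $\epsilon\le1/5$, and set $M=p^2\log^3\kappa/\epsilon^2$. Then*

$$
\frac{cM}{\log^3M}\le n^*(p,\kappa,\epsilon)\le CM\log^7M .
$$

## 6. Conclusions

Under Assumptions 1 and 2, with independent runs, the worst-case cost of a uniformly accurate generative metamodel is $p^2\log^3\kappa/\epsilon^2$ runs, up to logarithmic factors. For large $\kappa$, reaching this cost requires sequential design. It requires no change to the online stage of QRGMM.

Our results count simulation runs. The constants are conservative, we report no numerical study, and finding a spanner on a continuous domain is a separate optimization problem. The factor $p^2$ is a worst case over feature sets, so particular bases may need less. Multidimensional outputs and common random numbers remain to be studied.

---

# Supplementary Materials

## EC.1. Proof of Theorem 1 (Uniform Accuracy)

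### EC.1.1. Proof of Lemma 1

We may assume that $\mathcal Z$ spans $\mathbb R^q$. Otherwise we work in its span and pad the list with points whose coefficients are zero.

Choose $2q$ points such that $A=\sum_k\boldsymbol\zeta_k\boldsymbol\zeta_k^\intercal$ has determinant greater than $2q/(2q+1)$ times the supremum over all choices. Put $\alpha_k(\boldsymbol\zeta)=\boldsymbol\zeta_k^\intercal A^{-1}\boldsymbol\zeta$. Then $\boldsymbol\zeta=\sum_k\alpha_k(\boldsymbol\zeta)\boldsymbol\zeta_k$, and $g:=\|\boldsymbol\alpha(\boldsymbol\zeta)\|_2^2=\boldsymbol\zeta^\intercal A^{-1}\boldsymbol\zeta$.

Replacing $\boldsymbol\zeta_k$ by $\boldsymbol\zeta\in\mathcal Z$ multiplies the determinant by

$$
(1+g)(1-\boldsymbol\zeta_k^\intercal A^{-1}\boldsymbol\zeta_k)+\alpha_k(\boldsymbol\zeta)^2,
$$

which is less than $(2q+1)/(2q)$. Sum over $k$ and use $\sum_k\boldsymbol\zeta_k^\intercal A^{-1}\boldsymbol\zeta_k=q$. This gives $(1+g)q+g<2q+1$, so $g<1$. ∎

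Only near-maximality is used, and the functions $s_j$ are continuous. Algorithm 2 can therefore choose its points measurably from a fixed countable dense subset of $\mathcal X$.

### EC.1.2. Proof of Lemma 2

We use throughout that $Q(u)\le y$ if and only if $u\le F(y)$. Since $\Lambda^2\le2.2e^{\Lambda/2}$ and $e^{\Lambda/2}=40m\kappa$, we have $16m\kappa\Lambda^2\le e^\Lambda$. Equivalently,

$$
\kappa\Lambda e^{-\Lambda}\le w_0/4 . \tag{EC.1}
$$

**Part (a).** Let $y_0=Q(\tau+W)$. The function $\varphi(F(y))=\int\varphi'(u)\mathbb I\{Q(u)\le y\}\,du$ vanishes for $y\ge y_0$. Integrating over $y<y_0$ and using $\int\varphi'=0$ gives

$$
S(F)=-\int\varphi'(u)Q(u)\,du .
$$

Thus $L(F)$ and $S(F)$ are integrals of $Q$ against fixed weights supported in $I$. By Assumption 1, both are linear in $\mathbf x$.

We have $\varphi(F(y))\ge e^{-1}-e^{-\Lambda}\ge1/4$ on $[Q(\tau-w),Q(\tau+w))$, an interval of length at least $2w$. Hence $S(F)\ge w/2$. Also, $\varphi(F(y))$ is at most one and vanishes outside an interval of length at most $\kappa$. Hence $S(F)\le\kappa$.

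**Part (b).** Put $\psi=\varphi+e^{-\Lambda}$ and $A=[Q(\tau-2W),Q(\tau+2W))$. The function $\log\psi$ is $1/w$-Lipschitz, and $|\varphi'|\le\psi/w$ almost everywhere. Therefore, whenever $u$ and $u'$ lie between $F(y)$ and $G(y)$,

$$
|\varphi(u)-\varphi(u')|\le\frac{2r}{w}\,\psi(F(y))\,\mathbb I\{y\in A\}. \tag{EC.2}
$$

For $y\notin A$, both values of $\varphi$ are zero because $r\le W$. By (EC.1) and part (a),

$$
\int_A\psi(F(y))\,dy\le S(F)+\kappa e^{-\Lambda}\le2S(F).
$$

Integrating (EC.2) gives the first inequality in (4).

On the support of $\varphi$, $G^{-1}(u)$ lies between $Q(u-r)$ and $Q(u+r)$, so it is bounded. Moreover,

$$
G^{-1}(u)-Q(u)=\int\big(\mathbb I\{u\le F(y)\}-\mathbb I\{u\le G(y)\}\big)\,dy .
$$

Fubini's theorem gives $L(G)-L(F)=\int[\Phi(F)-\Phi(G)]\,dy$. The quantity $|\Phi(F)-\Phi(G)-\varphi(G)(F-G)|$ is at most $r$ times the right side of (EC.2), and integration proves (5). Finally,

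$$
|L(G)-L(F)|\le rS(G)+\frac{4r^2}{w}S(F)\le\Big(\frac32+\frac12\Big)rS(F).
$$

**Part (c).** For $u\in[\tau-W,\tau]$, direct integration gives $\Phi(u)=w\varphi(u)-(u-\tau+W)e^{-\Lambda}$. Beyond $\tau$, $\Phi$ increases and $\varphi$ decreases. Thus

$$
\Phi(u)\ge w\varphi(u)-We^{-\Lambda}\quad\text{for all }u.
$$

By symmetry, $\Phi(1)-\Phi(u)$ satisfies the same lower bound. With $A'=[Q(\tau-W),Q(\tau+W))$, Fubini's theorem gives

$$
\Phi(1)Q(\tau+W)-L(F)=\int_{A'}\Phi(F)\,dy,
$$

$$
L(F)-\Phi(1)Q(\tau-W)=\int_{A'}[\Phi(1)-\Phi(F)]\,dy .
$$

Each right side is at least $wS(F)-\kappa We^{-\Lambda}$. By (EC.1) and part (a), this is at least $wS(F)/2$, and the claim follows. ∎

### EC.1.3. Proof of Proposition 1

We use Bernstein's inequality in the following form. Let $V$ be a sum of independent centered variables, each bounded by $1/n$ in absolute value, with total variance at most $v/n$. Then

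$$
\mathbb P(|V|>u)\le2e^{-nu^2/(4v)}\qquad\text{for }0<u\le v. \tag{EC.3}
$$

Write $F_i,Q_i,P_i$ for the functions at $\mathbf x_i$. Fix a stage, condition on the past, and suppose that $\|G_i-F_i\|_\infty\le r$ for all $i$. This holds at the first stage. We show that, with high probability, the stage ends with errors at most $r/2$.

Since $r>\eta$, we have $w\ge w_0$ and $W\ge1/(4m)$. Since $m\le3/\epsilon$, it follows that $2W\ge\epsilon/6$. Each interval $[t_j-2W,t_j+2W]$ with $1\le j\le J$ lies in $[2W,1-2W]$, so these windows are admissible. We also have

$$
r\le w/8,\qquad J<2^h,\qquad 4JW\le1,\qquad t_J\ge1-8W .
$$

By Lemma 2, $S_j(G_i)\ge S_j(F_i)/2>0$, so the stage is well defined. If $\varphi_j(G_i(y))>0$, then $|F_i(y)-t_j|<2W$. Hence, for $j\ge1$,

$$
\nu_{ij}\text{ is concentrated on }[Q_i(t_j-2W),\,Q_i(t_j+2W)). \tag{EC.4}
$$

**Step 1: The anchors are nearly linear.** Define

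$$
a_{ij}=\int F_i\,d\nu_{ij},\qquad D_{ij}=(a_{ij}-b_{ij})-(a_{ij'}-b_{ij'}).
$$

By Lemma 2(a), $L_j(F_i)=\boldsymbol\theta_j^\intercal\mathbf x_i$ for a vector $\boldsymbol\theta_j$ that does not depend on $i$. Dividing (5) by $S_j(G_i)$ gives

$$
|a_{ij}-b_{ij}+\boldsymbol\theta_j^\intercal\boldsymbol\zeta_{ij}|\le\frac{8r^2}{w}=\frac{r}{100h\sqrt p}.
$$

For $j=0$ all terms on the left vanish. Thus, for fixed $j$, $D_{ij}$ is within $r/(50h\sqrt p)$ of a linear function of $(\boldsymbol\zeta_{ij},\boldsymbol\zeta_{ij'})$ that is the same for all $i$.

Fix $i$ and $j$, and abbreviate $\alpha_k=\alpha_k(\boldsymbol\zeta_{ij},\boldsymbol\zeta_{ij'})$. These coefficients reproduce linear functions, and $\sum_k|\alpha_k|\le2\sqrt p$. Therefore

$$
\Big|D_{ij}-\sum_k\alpha_kD_{i_kj}\Big|\le\frac{(1+2\sqrt p)\,r}{50h\sqrt p}\le\frac r{16h}.
$$

A run at $\mathbf x_i$ has $\mathbb E H_{ij}(Y)=\int P_i\,d\nu_{ij}$, which is within $\Delta$ of $a_{ij}$. So $|\mathbb E\bar D_k-D_{i_kj}|\le2\Delta$, and (3) gives

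$$
|\mathbb E\hat D_{ij}-D_{ij}|\le\frac r{16h}+4\sqrt p\,\Delta\le\frac r{8h}. \tag{EC.5}
$$

**Step 2: The increments have small variance.** By (EC.4), $H_{ij}-H_{ij'}$ takes values in $[0,1]$. It vanishes outside the open interval

$$
\big(Q_i(t_{j'}-2W),\ Q_i(t_j+2W)\big),
$$

whose left end is read as $-\infty$ when $j'=0$. The $P_i$-probability of this interval is at most

$$
t_j-t_{j'}+4W+2\Delta\le9W(j-j').
$$

This holds at every index of the spanner, and $\sum_k\alpha_k^2\le1$. We may thus apply (EC.3) with $n=h^2(j-j')n_0$, $v=9W(j-j')$ and $u=r/(8h)$. It gives

$$
\mathbb P\Big(|\hat D_{ij}-\mathbb E\hat D_{ij}|>\frac r{8h}\Big)\le2e^{-\ell}.
$$

Suppose none of these $NJ$ events occurs. With (EC.5), every increment then has error at most $r/(4h)$. The chain $j,j',j'',\dots$ reaches zero in at most $h$ steps, because each step removes a binary digit 1. Hence

$$
|\hat a_{ij}-a_{ij}|\le r/4\quad\text{for all }i,j. \tag{EC.6}
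$$

**Step 3: The local shapes are accurate.** Represent $E_i$ as $U_i\circ P_i$, where $U_i$ is the empirical distribution function of $n_0$ uniform variables. Consider the subintervals of $[0,1]$ with length at most $13W$ and end points on the grid of mesh $r/32$. There are at most $(33/r)^2$ of them. By (EC.3), the empirical mass of each differs from its length by more than $r/16$ with probability at most $2e^{-\ell}$.

Suppose none of these events occurs for any $i$. An arbitrary interval of length at most $12W$ lies between two grid intervals whose lengths differ from its own by at most $r/16$. The inner one may be empty. Consequently,

$$
|(E_i-P_i)(y)-(E_i-P_i)(y')|\le r/8\quad\text{whenever }|P_i(y)-P_i(y')|\le12W. \tag{EC.7}
$$

This includes $y'=-\infty$.

Now fix $y$, and let $j$ be the index assigned to it in the fourth step of the algorithm. Then $0\le G_i(y)-t_j\le8W$, so $|F_i(y)-t_j|\le9W$. For $\nu_{ij}$-almost every $y'$ we have $|F_i(y')-t_j|\le2W$, also when $j=0$. Hence $|P_i(y)-P_i(y')|\le11W+2\Delta\le12W$. In the identity

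$$
\tilde G_i(y)-F_i(y)=\hat a_{ij}-a_{ij}+\int\big[(E_i-F_i)(y)-(E_i-F_i)(y')\big]\,\nu_{ij}(dy'),
$$

inequalities (EC.6) and (EC.7) bound the right side in absolute value by $r/4+r/8+2\Delta\le r/2$.

Since $F_i$ is nondecreasing with values in $[0,1]$, the running supremum and the clipping preserve this bound. The new $G_i$ is a nondecreasing, right-continuous step function, so the induction continues.

**Step 4: Probability and cost.** There are $\lceil\log_2(1/\eta)\rceil\le1/\eta$ stages, and the last ends with error at most $\eta$. Since $m\le1/\eta$, the total failure probability is at most

$$
\eta^{-1}N\big(m+(33/\eta)^2\big)\,2e^{-\ell}\le2^{12}N\eta^{-3}e^{-\ell}=\delta' .
$$

All inputs of a stage are determined by the functions $G_i$ at its start, so each stage is one batch. Its number of runs is $n_0\big(N+4ph^2\sum_{j\le J}(j-j')\big)$. Moreover,

$$
\sum_{j\le J}(j-j')\le\sum_{k=0}^{h-1}2^k\lfloor J/2^k\rfloor\le hJ\le\frac h{4W}.
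$$

The stage therefore costs at most $C\ell(h\Lambda\sqrt p\,N/r+h^3p/r^2)$. Summing the two geometric series proves (6). ∎

### EC.1.4. Proof of Theorem 1

Apply Proposition 1 conditionally on the past in each round. With probability at least $1-\delta$, every $G_{jk}$ in every round is within $\eta$ of $F(\cdot|\mathbf x_{jk})$. We work on this event.

The windows $(\tau_j,w_0)$ have radius $1/(4m)$ and are admissible, and $\eta\le w_0/8$. Write $S_j(\mathbf x)$ and $L_j(\mathbf x)$ for their functionals at $F(\cdot|\mathbf x)$. By Lemma 1 and the linearity of $\boldsymbol\alpha_j$, every $\mathbf x\in\mathcal X$ satisfies

$$
\mathbf x=\sum_k\alpha_{jk}(\mathbf x)\frac{\mathbf x_{jk}}{s_j(\mathbf x_{jk})},\qquad \sum_k|\alpha_{jk}(\mathbf x)|\le\sqrt{2p}\,s_j(\mathbf x). \tag{EC.8}
$$

We claim that, at the start of round $t$,

$$
S_j(\mathbf x)\le s_j(\mathbf x)\le2S_j(\mathbf x)+2^{-t}\kappa\quad\text{for all }j\text{ and all }\mathbf x\in\mathcal X. \tag{EC.9}
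$$

For $t=0$ this is Lemma 2(a). Suppose it holds at round $t$. The linearity of $S_j$, together with (4) and (EC.8), gives

$$
|\hat S_j(\mathbf x)-S_j(\mathbf x)|\le\sqrt{2p}\,s_j(\mathbf x)\,\frac{4\eta}{w_0}\le\frac{s_j(\mathbf x)}4 .
$$

Thus $\hat S_j+s_j/4$ lies between $S_j$ and $S_j+s_j/2$. The maximum with $w_0/2$ changes nothing, because $S_j\ge w_0/2$. This proves (EC.9) at round $t+1$.

In round $T$, inequality (EC.1) gives $2^{-T}\kappa\le\kappa e^{-\Lambda}\le w_0/2$, so $s_j\le3S_j$. Using (4) and (EC.8) again,

$$
|\hat L_j(\mathbf x)-L_j(\mathbf x)|\le2\eta\sqrt{2p}\,s_j(\mathbf x)\le\frac{6\sqrt2}{32}\,w_0S_j(\mathbf x)<\frac{w_0S_j(\mathbf x)}2 .
$$

Lemma 2(c) now yields

$$
Q\Big(\tau_j-\frac1{4m}\Big|\mathbf x\Big)<\tilde{\boldsymbol\beta}_j^\intercal\mathbf x<Q\Big(\tau_j+\frac1{4m}\Big|\mathbf x\Big). \tag{EC.10}
$$

These intervals are disjoint and ordered in $j$, which proves (1.b).

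Put $y_j=\tilde{\boldsymbol\beta}_j^\intercal\mathbf x$, $y_0=-\infty$ and $y_m=\infty$. If $y_j\le y<y_{j+1}$, then $\hat F(y|\mathbf x)\in[j/m,(j+1)/m]$. By (EC.10), $F(y|\mathbf x)$ is within $1/(4m)$ of the same interval. Hence

$$
|\hat F(y|\mathbf x)-P(y|\mathbf x)|\le\frac5{4m}+\Delta\le\epsilon,
$$

which proves (1.a).

Finally, $N\le2pm$ and $1/\eta=128\sqrt p\,m\Lambda$. By (6), each round costs at most $C\ell h^3p^2m^2\Lambda^2$ runs, where $\ell\le C\log\big(p(\epsilon\delta)^{-1}\log\kappa\big)$. There are $T+1\le3\Lambda$ rounds, each with $\lceil\log_2(1/\eta)\rceil$ batches. This gives both counts in the theorem. ∎

## EC.2. Proofs of the Lower Bounds

The auxiliary symbols in this section are independent of those in Section EC.1. We identify a point of $\mathcal X_d$ with $\mathbf z\in[-1,1]^d$.

Let $Z$ have density $f_0(u)=\cos^2(\pi u/2)\,\mathbb I\{|u|\le1\}$. This density is unimodal, is at most one, and is at least $1/2$ on $[-1/2,1/2]$. Its square root is Lipschitz on $\mathbb R$. The score $f_0'(Z)/f_0(Z)$ has mean zero and variance $4\int((\sqrt{f_0})')^2=\pi^2$.

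Write $\mathrm H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance, so that total variation satisfies $\mathrm{TV}\le\mathrm H$. The properties above give, for the laws of $Z$ and $Z+\mu$ with $\mu\ge0$,

$$
\mathrm{KS}\ge\tfrac12\min\{\mu,1\},\qquad \mathrm{TV}\le\mu,\qquad \mathrm H^2\le\pi^2\mu^2/4 . \tag{EC.11}
$$

By adding unused runs, we may assume that a procedure makes exactly $n$ runs. This can be done within the same bound on the number of batches.

### EC.2.1. Proof of Theorem 2

Write $\mathbf z=(\mathbf z',\mathbf z'')$, with $\mathbf z'\in[-1,1]^5$ and $\mathbf z''\in[-1,1]^k$. Here $k=d-5\ge p/13$. Fix $\mathbf v\in[-1,1]^5$ and $0\le a\le(\kappa-2)/40$, and put $\gamma=16\epsilon/k$. For $\boldsymbol\omega\in\{-1,1\}^k$, consider

$$
Y(\mathbf z)=\gamma\,\boldsymbol\omega^\intercal\mathbf z''+\sigma(\mathbf z)Z,\qquad \sigma(\mathbf z)=1+a\|\mathbf z'-\mathbf v\|^2 .
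$$

The quantiles are linear in the features, and $1\le\sigma\le\kappa/2$. So Assumptions 1 and 2 hold.

Suppose one metamodel is within $\epsilon$ of the simulators $\boldsymbol\omega$ and $\boldsymbol\omega'$ at every point of $\{\mathbf v\}\times\{-1,1\}^k$. At $(\mathbf v,\boldsymbol\omega)$ their laws differ by the shift $2\gamma\,\mathrm{Ham}(\boldsymbol\omega,\boldsymbol\omega')$, where $\mathrm{Ham}$ is Hamming distance. Since $2\epsilon<1/2$, (EC.11) forces this shift to be at most $4\epsilon$. Thus $\mathrm{Ham}(\boldsymbol\omega,\boldsymbol\omega')\le k/8$.

A uniformly valid procedure therefore yields an estimator of $\boldsymbol\omega$ with expected Hamming error at most $k/8+k/4=3k/8$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the largest expected Hamming error below by $\frac k2(1-\max\mathrm{TV})$. The maximum is over the laws of the seed and outputs under two sign vectors that differ in one coordinate. Hence some such pair has $\mathrm{TV}\ge1/4$, and so $\mathrm H^2\ge1/16$.

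For such a pair, (EC.11) shows that one run at $\mathbf z$ has $\mathrm H^2\le\pi^2\gamma^2/\sigma(\mathbf z)^2$.

For (2.a), take $a=0$. Each run has Hellinger affinity at least $1-\pi^2\gamma^2/2$, whatever its input. Integrating out the runs from last to first shows that the total affinity is at least $1-n\pi^2\gamma^2/2$. Thus $1/16\le n\pi^2\gamma^2$, which proves (2.a).

For (2.b), take $a=(\kappa-2)/40\ge\kappa/80$. Given the seed, the runs are independent, so

$$
\frac1{16}\le\pi^2\gamma^2\,\mathbb E\sum_{t=1}^n\sigma(\mathbf z_t)^{-2}\le\frac{\pi^2\gamma^2}{a^2}\,\mathbb E\sum_{t=1}^n\|\mathbf z_t'-\mathbf v\|^{-4}.
$$

This holds for every $\mathbf v$, and the law of a fixed design does not depend on $\mathbf v$. Average over $\mathbf v$ uniform on $[-1,1]^5$. The function $\|\cdot\|^{-4}$ is locally integrable in five dimensions, so $1/16\le Cn\gamma^2/a^2$. This proves (2.b). ∎

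### EC.2.2. Proof of Theorem 3

Set $J=\lfloor1/(3\epsilon)\rfloor\ge1/(6\epsilon)$ and $s=\frac17\log\kappa$. Since $dJ\le p/\epsilon$ and $p/\epsilon\ge35$, a large enough universal $C_0$ ensures

$$
s\ge1,\qquad 5dJ^2\le e^{s/2},\qquad 2000\,d^5J^6s^6e^{-s/2}<3/8 . \tag{EC.12}
$$

**Step 1: The simulators.** Let $B$ be uniform on $\{1,\dots,J\}$ and independent of $Z$. Given centers $\mathbf v_j\in[-1,1]^d$ and numbers $\rho_j\in\{e^{-4s},e^{-s}\}$, let

$$
Y(\mathbf z)=e^{5s}\Big[5de^sB+\big(\rho_B+\|\mathbf z-\mathbf v_B\|^2\big)e^{sZ}\Big].
$$

The second term in the bracket lies in $[e^{-5s},(4d+1)e^s]$. So the $J$ blocks have disjoint, ordered supports, and $Y$ reveals $B$.

At level $(j-1+u)/J$ with $0<u\le1$, the quantile is obtained by setting $B=j$ and replacing $Z$ by its $u$-quantile. It is linear in the features. The density of $Y$ is at most one, and its range is at most $5dJe^{6s}\le e^{7s}=\kappa$. Thus Assumptions 1 and 2 hold.

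The *null* simulator has all $\rho_j=e^{-4s}$. *Alternative $j$* changes $\rho_j$ alone to $e^{-s}$. At $\mathbf z=\mathbf v_j$, the second term in block $j$ is at most $e^{-3s}$ under the null and at least $e^{-2s}$ under the alternative. The two laws at $\mathbf v_j$ are therefore at KS distance $1/J\ge3\epsilon$.

At any other $\mathbf z$, the alternative shifts $Z$ within block $j$ by at most $e^{-s}\|\mathbf z-\mathbf v_j\|^{-2}$. By (EC.11), one run at $\mathbf z$ has

$$
\mathrm{TV}\le e^{-s}\|\mathbf z-\mathbf v_j\|^{-2}. \tag{EC.13}
$$

**Step 2: The prior.** Partition $[-1,1]$ into $J$ intervals of length $2/J$. *Slab $j$* consists of the inputs whose first coordinate lies in the $j$th interval.

Draw the centers independently, with independent coordinates. The first coordinate of $\mathbf v_j$ is the midpoint of the $j$th interval plus a copy of $Z/(2J)$. The other coordinates are copies of $Z$. Every input outside slab $j$ is then at distance at least $1/(2J)$ from $\mathbf v_j$.

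Below, expectations refer to the null simulator with this prior. Choose $j$ such that the expected number of runs in slab $j$ is at most $n/J$, and write

$$
\mathbf v=\mathbf v_j,\qquad g_t=\|\mathbf z_t-\mathbf v\|^{-2},\qquad I_0=40dJ^2,\qquad \lambda=\frac{4\pi^2}{Js^2}\le40 .
$$

Let $\mathcal F_t$ be generated by the seed, the other centers, and the first $t$ outputs. The input $\mathbf z_{t+1}$ is $\mathcal F_t$-measurable.

**Step 3: The information inequality.** We claim that for every stopping time $\theta\in\{0,\dots,n\}$ and every $\mathcal F_\theta$-measurable point $\mathbf z$,

$$
(d-2)^2\,\mathbb E\|\mathbf z-\mathbf v\|^{-2}\le I_0+\lambda\,\mathbb E\sum_{t\le\theta}g_t . \tag{EC.14}
$$

Put $\xi_i(\mathbf v)=s^{-1}\log(e^{-4s}+\|\mathbf z_i-\mathbf v\|^2)$. When $B_i=j$, the $i$th output is equivalent to $O_i=\xi_i(\mathbf v)+Z_i$. Otherwise its conditional law does not involve $\mathbf v$. If $\varpi_0$ is the prior density, the posterior density given $\mathcal F_t$ is therefore

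$$
\varpi_t(\mathbf v)\propto\varpi_0(\mathbf v)\prod_{i\le t:\,B_i=j}f_0\big(O_i-\xi_i(\mathbf v)\big).
$$

Its square root is Lipschitz and compactly supported.

Hardy's inequality (see Balinsky et al. 2015, Chapter 1) states that for $d\ge3$, $f\in H^1(\mathbb R^d)$ and $\mathbf z\in\mathbb R^d$,

$$
(d-2)^2\int\frac{f(\mathbf v)^2}{\|\mathbf z-\mathbf v\|^2}\,d\mathbf v\le4\int\|\nabla f\|^2\,d\mathbf v .
$$

Let $\boldsymbol\Sigma_t=\nabla\log\varpi_t(\mathbf v)$, evaluated at the true center. Apply the inequality with $f=\sqrt{\varpi_t}$ on the event $\{\theta=t\}$. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, the right side equals $\mathbb E[\|\boldsymbol\Sigma_t\|^2\mid\mathcal F_t]$. Summing over $t$ gives

$$
(d-2)^2\,\mathbb E\|\mathbf z-\mathbf v\|^{-2}\le\mathbb E\|\boldsymbol\Sigma_\theta\|^2 .
$$

Now $\mathbb E\|\boldsymbol\Sigma_0\|^2=\pi^2(4J^2+d-1)\le I_0$, and

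$$
\boldsymbol\Sigma_t-\boldsymbol\Sigma_{t-1}=-\mathbb I\{B_t=j\}\,\frac{f_0'(Z_t)}{f_0(Z_t)}\,\nabla\xi_t(\mathbf v).
$$

The gradient is bounded and satisfies $\|\nabla\xi_t(\mathbf v)\|^2\le4g_t/s^2$. Given $\mathcal F_{t-1}$ and $\mathbf v$, the increment is thus centered, with second moment at most $\lambda g_t$. Orthogonality of the stopped martingale increments proves (EC.14).

**Step 4: A valid procedure must approach the center.** Run the procedure on the null and on alternative $j$, with the same seed and centers. As long as the histories agree, couple the next outputs maximally.

By pointwise validity, both metamodels are within $\epsilon$ of their own simulators at $\mathbf v$ with probability at least $1/2$. The two laws there are at least $3\epsilon$ apart. So the histories separate with probability at least $1/2$.

On the other hand, (EC.13) bounds the conditional probability of a first separation at run $t$ by $e^{-s}g_t$. Hence

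$$
\frac12\le e^{-s}\,\mathbb E\sum_{t\le n}g_t . \tag{EC.15}
$$

Let $T_k$ be the index of the $k$th run in slab $j$ under the null, with $T_k=n+1$ if there is none. Put $K=\lceil8n/J\rceil$. Markov's inequality gives $\mathbb P(T_{K+1}\le n)\le1/8$, so the histories separate before $T_{K+1}$ with probability at least $3/8$. The event $\{t<T_{K+1}\}$ belongs to $\mathcal F_{t-1}$. The same argument therefore gives

$$
\frac38\le e^{-s}\,\mathbb E\sum_{t<T_{K+1}}g_t . \tag{EC.16}
$$

**Step 5: Proof of (3.a).** Suppose that

$$
n\le\frac{(d-2)^2J^2s^3}{64\pi^2}. \tag{EC.17}
$$

Let $u_k=\mathbb E[g_{T_k}\mathbb I\{T_k\le n\}]$. Apply (EC.14) with the stopping time $\theta=T_k-1$ and the point $\mathbf z_{T_k}$, where $\mathbf z_{n+1}=\mathbf 0$. Runs outside slab $j$ have $g_t\le4J^2$, and $I_0+4\lambda J^2n\le200dJ^2n$. Hence

$$
u_k\le200dJ^2n+\frac{\lambda}{(d-2)^2}\sum_{k'<k}u_{k'} .
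$$

By induction, for $k\le K$,

$$
u_k\le200dJ^2n\,\exp\Big(\frac{\lambda(K-1)}{(d-2)^2}\Big)\le200dJ^2n\,e^{s/2}.
$$

The last step uses $K-1\le8n/J$ and (EC.17). Since $K\le8n$ and $n\le d^2J^2s^3$,

$$
\mathbb E\sum_{t<T_{K+1}}g_t\le4J^2n+\sum_{k\le K}u_k\le2000\,dJ^2n^2e^{s/2}\le2000\,d^5J^6s^6e^{s/2}.
$$

Together with (EC.12), this contradicts (EC.16). So (EC.17) fails. Since $d-2\ge p/7$, $J\ge1/(6\epsilon)$ and $s=\frac17\log\kappa$, part (3.a) follows.

**Step 6: Proof of (3.b).** Let $U_k$ be the expected sum of $g_t$ over batch $k$, and put $V_k=I_0+40\sum_{k'\le k}U_{k'}$. Batch $k$ has at most $n$ inputs, all determined at the end of batch $k-1$. Applying (EC.14) to each of them gives $U_k\le nV_{k-1}$. Hence $V_k\le41nV_{k-1}$, and

$$
\mathbb E\sum_{t\le n}g_t\le\frac{V_R}{40}\le dJ^2(41n)^R .
$$

By (EC.15) and (EC.12), $(41n)^R\ge e^s/(2dJ^2)\ge e^{s/2}=\kappa^{1/14}$. ∎

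### EC.2.3. Proof of Corollary 1

For the upper bound, take $P=F$ and $\delta=1/4$ in Theorem 1. We have $\log(\kappa/\epsilon)\le2\log\kappa\,\log(1/\epsilon)$. Both $\log(1/\epsilon)$ and the last logarithm in (7) are at most $C\log M$. So (7) is at most $CM\log^7M$.

For the lower bound, use $\mathcal X_d$ with $d=\lfloor(p-1)/2\rfloor\ge6$, and append a zero coordinate if $p$ is even. A uniformly valid procedure is pointwise valid. If $\kappa\ge(p/\epsilon)^{C_0}$, Theorem 3 gives $n^*\ge cM$.

Otherwise $\log\kappa\le C_0\log(p/\epsilon)\le C_0\log M$, and part (2.a) of Theorem 2 gives

$$
n^*\ge\frac{cp^2}{\epsilon^2}=\frac{cM}{\log^3\kappa}\ge\frac{cM}{C_0^3\log^3M}. \qquad ∎
$$
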